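# Online Reinforcement Learning with Convex Losses and Arbitrary Constraint Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with unknown transitions, where losses and constraints are convex functions of the occupancy measure of the policy being played. Existing regret bounds for this problem grow at least linearly in the number of states $S$, while the lower bound grows as $\sqrt S$. We close this gap. Our algorithm, CertNPG, is a natural policy gradient method that announces a certified forecast of its own occupancy measure before each episode. With $A$ actions, horizon $H$ and $K$ episodes, its expected regret against adversarial Lipschitz convex losses is $\widetilde O(\sqrt{H^3S(A+H)K}+H^3SA)$. Up to logarithms, the leading term is minimax optimal when $A\ge H$, and within a factor $\sqrt{H/A}$ of optimal otherwise. Consequently, $N$ agents holding arbitrary convex constraints, and given one strictly safe policy, can learn while satisfying all constraints in every episode. Their regret does not depend on $N$ or on the number of constraints, even logarithmically.

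## 1 Introduction

A policy shared by several hospitals or groups of users must respect the requirements of each. Jin, Zhang and Zhang (2024) formalized this as federated reinforcement learning (FedRL) with *constraint heterogeneity*: $N$ agents share the dynamics, and each has access only to its own constraints. Their guarantee concerns an average of the training policies, and it deteriorates linearly in $N$. We ask what heterogeneous constraints cost when the agents must explore and every policy they run is held to account.

A single requirement may already contain exponentially many linear constraints. An example is keeping the state distribution close, in total variation, to that of current practice. The natural formulation is therefore a convex function of the occupancy measure. Online learning with such functions goes back to Rosenberg and Mansour (2019), whose regret is $\widetilde O(H^2S\sqrt{AK})$ in our notation; see also Moreno et al. (2025). The same factor $S$ appears in the cancellation-free bounds of Efroni et al. (2020) for constrained problems. It also appears in the bound $\widetilde O(\zeta^{-1}H^{5/2}S\sqrt{AK})$ of Yu et al. (2024) for safe exploration with margin $\zeta$. The lower bound for ordinary RL is $\Omega(\sqrt{H^3SAK})$ (Domingues et al., 2021).

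For adversarial *linear* losses, the extra $\sqrt S$ has been removed (Tiapkin et al., 2025; Kulkarni et al., 2026), and the minimax rate is now known (Li and Tsuchiya, 2026; Zhang, 2026). Optimal sample complexities are also known for the final output policy under one linear constraint (Vaswani et al., 2022; Liu et al., 2026). Convex losses pose a further difficulty, because their gradient must be taken at the learner's occupancy measure, which is unknown. Estimating everything uniformly does not help: serving $m$ rewards from one dataset costs a factor $\min\{S,\log m\}$ in samples (Chen and Zhang, 2026; Wang, 2026).

We show that a learner can choose policies whose occupancy measures it is able to predict, at almost no cost in regret. Our contributions are as follows.

- We give an efficient algorithm that certifies its occupancy measure in $\ell_1$. Its regret *plus* the sum of its certified radii is $\widetilde O(\sqrt{H^3S(A+H)K}+H^3SA)$ (Theorem 4.1).
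- We deduce, to our knowledge for the first time, the optimal dependence on $S$, $A$ and $K$ for online RL with adversarial convex losses (Theorem 4.2).
- We solve FedRL with arbitrary convex constraints with zero violation and with regret independent of $N$ (Theorem 4.3). A lower bound matches the leading term when $A\ge H$ (Theorem 4.4).

## 2 Constrained and Convex Reinforcement Learning

### 2.1 Convex Markov decision processes

An episode starts at a fixed state $s_1$ and lasts $H$ steps. The state space is $\mathcal S$. We write $x=(h,s,a)$ for a step, state and action. The set $\mathcal X$ of these triples has size $X=SAH$, and $\mathcal X_h$ is its part at step $h$. After $x$, the next state is drawn from an unknown distribution $P_x$.

The occupancy measure $\mu^\pi(x)$ is the probability that policy $\pi$ visits $x$. It lies in $\mathcal D=\prod_h\Delta(\mathcal X_h)$, which has $\ell_1$-diameter at most $2H$. Policies may be randomized and history-dependent, so occupancy measures form a convex set.

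Call $f:\mathcal D\to\mathbb R$ *admissible* if it is convex and has a subgradient in $[-1,1]^{\mathcal X}$ at every point. Subgradients below are always taken in this cube. Admissible functions are $1$-Lipschitz in $\ell_1$. Examples are $\|\mu-\mu^{\rm ref}\|_1$, and $\max_{j\in\Gamma}(\langle c_j,\mu\rangle-d_j)$ for any number of costs $c_j\in[0,1]^{\mathcal X}$.

### 2.2 Primal-dual methods and linearization

Primal-dual methods reduce a fixed convex problem to a sequence of linear ones (Zahavy et al., 2021). They control $f$ at the average of the occupancy measures $\mu_t=\mu^{\pi_t}$, so errors in different episodes may cancel.

To control each $f(\mu_t)$, we linearize at a forecast $\hat\mu_t\in\mathcal D$. If $g$ is a subgradient at $\hat\mu_t$, then for every $\mu^*\in\mathcal D$,
$$f(\mu_t)-f(\mu^*)\le\langle g,\mu_t-\mu^*\rangle+2\|\hat\mu_t-\mu_t\|_1 .$$
Confidence sets for $P$ bound the last term at the price of an extra $\sqrt S$. We will bound the two terms jointly.

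## 3 Federated Reinforcement Learning with Constraint Heterogeneity

Agent $i\in[N]$ holds an admissible function $G_i$ and requires $G_i(\mu)\le0$. Put $G=\max_iG_i$ and $G_+=\max\{G,0\}$. Episode $k$ carries an admissible loss $f_k$. There are $K$ episodes in total, assigned to the agents in any fixed order.

### 3.1 Local constraint checks from a common forecast

The server runs a learner with the following interface. In round $t$, the learner announces a policy $\pi_t$, a forecast $\hat\mu_t\in\mathcal D$ and a radius $\xi_t\in[0,2H]$. It then receives a reward function $r_t\in[0,1]^{\mathcal X}$ and one episode of $\pi_t$.

The event $\|\hat\mu_t-\mu_t\|_1\le\xi_t$ does not refer to any constraint. On this event, every agent can conclude locally that $G_i(\mu_t)\le G_i(\hat\mu_t)+\xi_t$. This is why $N$ disappears from our bounds.

### 3.2 Mixing with a safe policy

Let $\pi^0$ satisfy all constraints with margin $\zeta\in(0,H]$. We use the admissible penalized loss
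$$F_k=\frac{\zeta}{5H}\Big(f_k+\frac{4H}{\zeta}G_+\Big).$$
For safety we randomize between $\pi^0$ and the learner's policy at the start of each episode, as in Stradi et al. (2025).

**Algorithm 1 (federated certified policy optimization).** For $k=1,\dots,K$:

1. Broadcast the learner's current announcement $(\pi,\hat\mu,\xi)$. Agent $i$ returns the number $G_i(\hat\mu)$.
2. Put $v=G_+(\hat\mu)+\xi$. Set $\alpha_k=0$ in *plain mode* and $\alpha_k=v/(v+\zeta)$ in *safe mode*.
3. With probability $\alpha_k$, run $\pi^0$ and leave the learner unchanged.
4. Otherwise, compute a subgradient $g$ of $F_k$ at $\hat\mu$. This needs a subgradient from at most one agent. Run $\pi$, and complete the learner's round with reward $(1-g)/2$.

The policy deployed in episode $k$ has occupancy measure $\bar\mu_k=\alpha_k\mu^{\pi^0}+(1-\alpha_k)\mu^\pi$.

## 4 Theoretical Analysis

### 4.1 The CertNPG algorithm

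CertNPG runs exponential weights at every state (Even-Dar et al., 2009), which is natural policy gradient for softmax policies. Its forecast is the occupancy measure in the empirical model. Appendix A specifies it fully, and a round takes $O(S^2AH)$ operations. It has two further components.

**A penalty on the growth of visit counts.** Let $n_t(x)$ count past visits to $x$. A value function has only $S$ coordinates per step, so it cannot align with the sampling noise of all rows $P_x$ at once. As a result, the troublesome part of the forecast error is governed by $\sum_x\mu_t(x)^2/n_t(x)$.

This sum is the learner's own expected loss under the penalty $\mu_t(x)/n_t(x)$. A fixed comparator pays very little for the same penalty, because $\sum_t\mu_t(x)/n_t(x)$ is logarithmic for every $x$. Charging an estimate of the penalty therefore makes low regret pay for the forecast error. The logarithmic bound is the potential argument of Xie et al. (2023), used here inside the algorithm and on the comparator's side.

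**A bonus learned from audits.** The rewards depend on the forecasts, so they may correlate with the errors of the model. A bonus covering every such correlation would lose $\sqrt S$. Instead, we seal half of the episodes and open their transitions gradually to test the algorithm's value predictions. The bonus at $x$ rises when these tests find the predictions too low, and falls otherwise.

This update follows the idea of testing by betting (Shafer and Vovk, 2019). Li and Tsuchiya (2026) also correct a model using temporal-difference errors. We handle variances through a quadratic transformation, in the spirit of Lee and Oh (2025). Certificates for the scalar value of a policy were introduced by Dann et al. (2019).

### 4.2 Technical assumptions

**Assumption 4.1 (Rewards).** Each $r_t$ is a function of the announcements in rounds $1,\dots,t$ and of an independent random seed.

**Assumption 4.2 (Losses and constraints).** The admissible functions $f_k$ and $G_i$ are arbitrary and fixed in advance. Agent $i$ can evaluate $G_i$ and its subgradients. The server obtains one subgradient of $f_k$ after choosing its policy.

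**Assumption 4.3 (Slater's condition).** For a known $\zeta\in(0,H]$, some policy $\pi^0$ has $G(\mu^{\pi^0})\le-\zeta$. Only the safe mode needs to know $\pi^0$.

### 4.3 Main results and discussions

Fix $\delta\in(0,1)$. With $C$ a sufficiently large absolute constant, put
$$\iota=4\log\frac{64XK}{\delta},\qquad \mathcal R=C\Big(\iota^{3/2}\sqrt{H^3S(A+H)K}+\iota^3H^3SA\Big).$$
The proofs are in Appendix D.

**Theorem 4.1 (Certified regret).** Under Assumption 4.1, CertNPG has the following properties.

(a) With probability at least $1-\delta/K$, we have $\|\hat\mu_t-\mu_t\|_1\le\xi_t$ for all $t\le K$.

(b) For the occupancy measure $\mu^*$ of any fixed policy,
$$\mathbb E\sum_{t=1}^K\big(\langle r_t,\mu^*-\mu_t\rangle+\xi_t\big)\le\mathcal R .$$

**Theorem 4.2 (Adversarial convex losses).** Under Assumption 4.2, run CertNPG with $r_t=(1-g_t)/2$, where $g_t$ is a subgradient of $f_t$ at $\hat\mu_t$. Then
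$$\mathbb E\sum_{t=1}^Kf_t(\mu_t)-\min_\pi\sum_{t=1}^Kf_t(\mu^\pi)\le3\mathcal R .$$

**Theorem 4.3 (Constraint heterogeneity).** Under Assumptions 4.2 and 4.3, run Algorithm 1 with CertNPG.

(a) In plain mode, suppose $f_k=f$ for all $k$, and let $f^*$ be the constrained optimum. Then
$$\mathbb E\sum_k\big(f(\bar\mu_k)-f^*\big)_+\le\frac{15H}\zeta\mathcal R,\qquad \mathbb E\sum_kG_+(\bar\mu_k)\le8\mathcal R .$$

(b) In safe mode, with probability at least $1-\delta/K$, we have $G_i(\bar\mu_k)\le0$ for all $i$ and $k$. For every feasible occupancy measure $\mu^*$,
$$\mathbb E\sum_k\big(f_k(\bar\mu_k)-f_k(\mu^*)\big)\le\frac{15H}\zeta\mathcal R .$$

**Theorem 4.4 (Lower bounds).** Let $S\ge4$, $A\ge2$, $H\ge3\log_2S$ and $K\ge SAH$. There is an absolute constant $c>0$ for which the following hold, already with one fixed and known linear loss.

(a) Every algorithm has expected regret at least $c\sqrt{H^3SAK}$ on some unconstrained instance.

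(b) Let $\zeta\le H/24$. Suppose an algorithm, given $\pi^0$, deploys only feasible policies with probability at least $3/4$ on every instance. Then on some instance with one linear constraint, with probability at least $1/2$, its regret is at least
$$c\min\Big\{HK,\ \frac H\zeta\sqrt{H^3SAK}\Big\}.$$

***Remark* 1.** For $A\ge H$ and $K\ge H^3SA$, Theorems 4.2 and 4.3(b) are optimal up to logarithms, the latter when combined with the trivial bound $2HK$. For $A<H$, we leave a factor $\sqrt{H/A}$ unresolved.

Theorem 4.4(a) is due to Domingues et al. (2021), and part (b) adds a constraint to their construction. Related lower bounds in the Slater margin appear in Vaswani et al. (2022) and Zuo and Stradi (2026).

***Remark* 2.** Jin et al. (2024) observe that their bounds, like earlier centralized ones, grow with $N$. In our setting no such growth is needed. If the agents take turns, each runs only $K/N$ episodes.

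The two settings differ. Theirs is discounted, allows function approximation, and assumes coverage. Ours is tabular and episodic, and it includes exploration. Our agents can evaluate their own constraints, whereas Jin et al. (2024) and Yu et al. (2024) learn costs from samples. Our agents also share transitions and communicate in every episode, and we make no formal privacy claim.

## 5 Conclusion

A learner can certify its own occupancy measure without paying to estimate the whole transition kernel. This gives $\sqrt{SAK}$ regret for adversarial convex losses, and safe learning under any number of heterogeneous constraints. The exact horizon dependence for $A<H$, and the least communication that preserves these rates, remain open.

## Appendix A. Implementation of CertNPG

The parameters are
$$B_h=13H+2(H+1-h),\qquad B=B_1=15H,\qquad W=\lceil\sqrt{SK}/H\rceil,\qquad\beta=\frac1{BHW},$$
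$$\eta=\frac{\min\{1,\sqrt{X\iota^3/K}\}}{8B},\qquad D=32\iota^2\Big(B^2+\frac1\eta\Big),\qquad\varepsilon=3\eta B^2+\frac{88B^2S\iota}{HW}.$$
Let $\phi(v)=v-2\eta v^2$. On $[0,B]$ it is concave, and $1/2\le1-4\eta B\le\phi'\le1$.

An independent fair coin labels each episode *open* or *sealed*. The next states observed at $x$ in sealed episodes are placed, unread, in a queue for $x$. Only open episodes enter the following statistics:

- $n_t(x)$ is the number of visits to $x$ before round $t$.
- $w_t(x)$ is the number of those visits made in rounds $t-W,\dots,t-1$.
- $\hat P_{t,x}$ is the empirical next-state distribution, taken to be uniform if $n_t(x)=0$.

Writing $n=n_t(x)$ and $w=w_t(x)$, define
$$\rho_t(x)=\min\Big\{1,\frac{Hw}n\Big\},\qquad p_t(x)=\min\Big\{1,\frac{Hw+D/H}{n}\Big\},$$
with $\rho_t(x)=0$ and $p_t(x)=1$ when $n=0$. Call $x$ *ready* if $n\ge D/B$. For ready $x$, put
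$$\eta_t(x)=\eta+\frac{16\iota^2}{n}\le\frac1B,\qquad\nu_t(x)=\frac{n}{8\iota t}\le1 .$$

**Algorithm 2 (CertNPG).** Start with the uniform policy $\pi_1$ and $M_1\equiv1$. In round $t$:

1. **Announce.** Let $\hat\mu_t$ be the occupancy measure of $\pi_t$ under $\hat P_t$. Suppose an episode is *killed* with probability $p_t(x)$ whenever it visits $x$. Let $\hat\sigma_t$ be the probability that an episode of $\pi_t$ under $\hat P_t$ is killed. Announce $\pi_t$, $\hat\mu_t$ and
$$\xi_t=\min\{2H,\ 8H\hat\sigma_t+6\varepsilon\}.$$

2. **Evaluate.** Receive $r_t$ and set $V_{t,H+1}\equiv13H$. For $h=H,\dots,1$ and $x\in\mathcal X_h$, let $y_t(x)=B_{h+1}$ if $x$ is not ready. If it is ready, let
$$b_t(x)=\frac{\eta_t(x)M_t(x)}{8\iota t},\qquad y_t(x)=\min\Big\{B_{h+1},\ \hat P_{t,x}V_{t,h+1}+\frac Dn+b_t(x)\Big\}.$$
In both cases, let
$$q_t(x)=y_t(x)+\frac{16\iota^2}{\eta n+16\iota^2},\qquad Q_t(x)=(1-\rho_t(x))\big(r_t(x)+q_t(x)\big).$$
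Set $V_{t,h}(s)=\sum_a\pi_t(a|h,s)Q_t(h,s,a)$.

3. **Audit.** For each ready $x$, independently with probability $\nu_t(x)$, remove the first state $s'$ from its queue and set
$$z_t(x)=\eta_t(x)\big(\phi(V_{t,h+1}(s'))-\phi(y_t(x))\big).$$
In all other cases, including an empty queue, set $z_t(x)=0$. Update $M_{t+1}(x)=\max\{1,M_t(x)e^{z_t(x)}\}$.

4. **Update.** Record one episode of $\pi_t$, and set $\pi_{t+1}(a|h,s)\propto\pi_t(a|h,s)\exp\big(\beta\phi(Q_t(h,s,a))\big)$.

By backward induction, $q_t$, $r_t+q_t$, $Q_t$ and $V_t$ lie in $[0,B_h]$ at step $h$.

## Appendix B. Notations in the Proofs

For $U\in[0,B]^{\mathcal S}$, let $P_xU$ and $\mathrm{Var}_x(U)$ be its mean and variance under $P_x$. Define the *excess error*
$$u_t(x,U)=\Big(|(\hat P_{t,x}-P_x)U|-\eta\mathrm{Var}_x(U)-\frac{2\iota}{\eta n_t(x)}\Big)_+\in[0,B],$$
with $u_t=0$ when $n_t(x)=0$. Let $\sigma_t$ be the analogue of $\hat\sigma_t$ under the true kernel $P$.

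We use three standard facts.

- **(F1)** If $|Z-\mathbb EZ|\le1$, then $\log\mathbb Ee^Z\le\mathbb EZ+\mathrm{Var}\,Z$.
- **(F2)** Let $I_j\in\{0,1\}$ have conditional means $\lambda_j$ given the past. With probability at least $1-e^{-\iota}$, all partial sums satisfy $\sum I_j\le2\sum\lambda_j+\iota$. The same holds for $\sum I_j\ge\frac12\sum\lambda_j-\iota$. Both follow from Ville's inequality.
- **(F3)** Exponential weights with rate $\beta$ and gains in $[0,B]$ has regret at most $\beta^{-1}\log A+\beta KB^2/8$ against each action, for every gain sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Since $HW\ge\sqrt K$, this is at most $2BHW\iota$.

In the *ideal process*, every audit at $x$ receives a fresh sample from $P_x$. Lemmas C.2–C.5 concern this process. We write $\mathbb E_t$ for expectation given its history just before the audits of round $t$.

## Appendix C. Auxiliary Lemmas

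**Lemma C.1 (The queues suffice).** The real and ideal processes can be coupled so that their announcements and rewards agree with probability at least $1-2Xe^{-\iota}$.

*Proof.* Give each $x$ two independent i.i.d. sequences drawn from $P_x$. Open episodes read the first, and sealed episodes read the second. In the ideal process, let the $j$th audit at $x$ read the $j$th entry of the second sequence. By Assumption 4.1, that process makes no other use of the second sequence, so its audit samples are fresh. The two processes agree until a real audit finds an empty queue.

In the real process, let $n'_t(x)$ count the sealed visits before round $t$. The labels are fair coins, so $(3/2)^{n_t(x)}(1/2)^{n'_t(x)}$ is a martingale. By Ville's inequality, $n'_t(x)\ge n_t(x)/2-2\iota$ for all $t$, except with probability $e^{-\iota}$.

By (F2), except with probability $e^{-\iota}$, the number of audit requests at $x$ through any round $t$ is at most
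$$\frac{2n_t(x)(1+\log K)}{8\iota}+\iota\le\frac{n_t(x)}4+\iota .$$
Requests occur only when $n_t(x)\ge D/B\ge12\iota$. Then this number is at most $n'_t(x)$. A union bound over $x$ finishes the proof. ∎

**Lemma C.2 (Good event).** With probability at least $1-7XKe^{-\iota}$, the following hold for all $t\le K$.

(a) For every $h$ and every $U\in[0,B]^{\mathcal S}$, we have $\sum_{x\in\mathcal X_h}n_t(x)u_t(x,U)^2\le2B^2S\iota$.

(b) If $t>W$, then $\mu_t(x)\le11(w_t(x)+\iota)/W$ for every $x$.

*Proof.* (a) Fix $h$ and $U$. Let $c_{x,n}$ be the mean of $U$ over the first $n$ entries of the open sequence of $x$, minus $P_xU$. Put
$$Y_x=\max_{1\le n\le K}\frac n{B^2}\Big(|c_{x,n}|-\eta\mathrm{Var}_x(U)-\frac\iota{\eta n}\Big)_+^2 .$$
By (F1) and Chernoff's bound, the $n$th term is positive with probability at most $2e^{-\iota}$. By Hoeffding's inequality, it exceeds $y\ge0$ with probability at most $2e^{-2y}$. Taking the geometric mean of these bounds gives
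$$\mathbb P(Y_x>y)\le2Ke^{-\iota/2-y}\le e^{-y}/X .$$
Hence $\mathbb Ee^{Y_x/2}\le1+1/X$. The $Y_x$ are independent, so
$$\mathbb P\Big(\sum_{x\in\mathcal X_h}Y_x>2S\iota\Big)\le e^{1-S\iota}.$$

A union bound over $h$ and $U\in\{0,B/K,\dots,B\}^{\mathcal S}$ costs at most $eH(K+1)^Se^{-S\iota}\le6XKe^{-\iota}$. Rounding a general $U$ down to this grid changes each of $c_{x,n}$ and $\eta\mathrm{Var}_x(U)$ by at most $B/K$. Since $2B/K\le\iota/(\eta n)$, the additional $\iota/(\eta n)$ in the definition of $u_t$ absorbs both changes.

(b) One update multiplies an action probability by at most $e^{\beta B}$. Thus $\mu_{t+1}\le e^{\beta BH}\mu_t=e^{1/W}\mu_t$. In each of the $W$ rounds before $t$, an open visit to $x$ therefore has conditional probability at least $\mu_t(x)/(2e)$. Apply (F2) to those rounds. It gives $w_t(x)+\iota\ge W\mu_t(x)/(4e)$, except with probability $e^{-\iota}$. Now use $4e<11$ and a union bound over $t$ and $x$. ∎

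We denote this event by $\mathcal G$.

**Lemma C.3 (Simulation with killing).** Fix $t$. Let $Q:\mathcal X\to[0,B]$ and $v_0,v_1\in[0,B]$. Put $U_h(s)=\sum_a\pi_t(a|h,s)Q(h,s,a)$ and $U_{H+1}\equiv v_0$. Suppose that, for some $r\in[0,1]^{\mathcal X}$ and some functions $b,d\ge0$,
$$Q(x)\le p_t(x)v_1+(1-p_t(x))\big(r(x)+\hat P_{t,x}U_{h+1}+b(x)\big)+d(x)\quad\text{for all }x .$$
Then, on $\mathcal G$,
$$U_1(s_1)\le\langle\mu_t,r\rangle+(1-\sigma_t)v_0+\sigma_tv_1+H\sigma_t+\varepsilon+2\langle\mu_t,d\rangle+\frac{44}{H^2W}\sum_xn_t(x)b(x)^2 .$$

*Proof.* Let $\psi(v)=v+2\eta v^2$. On $[0,B]$ it is convex and increasing, with slope at most $1+4\eta B\le2$. Moreover,
$$\psi(P_xU_{h+1})=P_x\psi(U_{h+1})-2\eta\mathrm{Var}_x(U_{h+1}).$$

Fix $x$, and abbreviate $p=p_t(x)$, $n=n_t(x)$ and $u=u_t(x,U_{h+1})$. Terms multiplied by $1-p$ are read as zero when $p=1$. By hypothesis, $Q(x)$ exceeds $pv_1+(1-p)P_xU_{h+1}\in[0,B]$ by at most
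$$(1-p)\Big(r+\eta\mathrm{Var}_x(U_{h+1})+\frac{2\iota}{\eta n}+u+b\Big)+d .$$
Apply $\psi$, using its slope bound and its convexity. The variance terms cancel, leaving
$$\psi(Q(x))\le p\psi(v_1)+(1-p)\Big[P_x\psi(U_{h+1})+(1+4\eta B)r+2\Big(\frac{2\iota}{\eta n}+u+b\Big)\Big]+2d .$$

Let $\mu^\circ(x)\le\mu_t(x)$ be the probability that the true episode reaches $x$ alive and survives there. Then $\sum_x\mu^\circ(x)p_t(x)\le\sigma_t$. Jensen's inequality gives $\psi(U_h(s))\le\sum_a\pi_t(a|h,s)\psi(Q(h,s,a))$. Unroll the recursion, and use $v\le\psi(v)\le v+2\eta B^2$ and $4H\le B$. This yields
$$U_1(s_1)\le\langle\mu_t,r\rangle+(1-\sigma_t)v_0+\sigma_tv_1+3\eta B^2+2\langle\mu_t,d\rangle+2\sum_x\mu^\circ(x)\Big(\frac{2\iota}{\eta n}+u+b\Big).$$

Only triples with $p<1$ contribute to the last sum. For these, $w_t(x)<n$, so $t>W$. The definition of $p$, the choice of $D$ and Lemma C.2(b) give
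$$\frac{2\iota}{\eta n}\le\frac{Hp}4,\qquad p\ge\frac{H(w_t(x)+\iota)}n\ge\frac{HW\mu_t(x)}{11n}.$$
Consequently, for $y\in\{u,b\}$,
$$2\mu^\circ y\le\frac{H^2W}{44}\cdot\frac{(\mu^\circ)^2}n+\frac{44}{H^2W}ny^2\le\frac H4\mu^\circ p+\frac{44}{H^2W}ny^2 .$$
The last term in the bound on $U_1(s_1)$ is therefore at most $H\sigma_t+\frac{44}{H^2W}\sum_xn(u^2+b^2)$. By Lemma C.2(a), $\sum_xnu^2\le2B^2HS\iota$. The definition of $\varepsilon$ completes the proof. ∎

**Lemma C.4 (Audits enforce optimism on average).** For every $x\in\mathcal X_h$,
$$\mathbb E\sum_t\big(P_x\phi(V_{t,h+1})-\phi(q_t(x))\big)\le0 .$$

*Proof.* We drop the argument $x$. The quantity $M_t$ can increase only if $y_t<B_{h+1}$. In that case $b_t<B$, so $M_t<8\iota KB/\eta$. Since $z_t\le1$ and $1/\eta\le8B\sqrt K$, we always have
$$1\le M_t\le64e\,\iota B^2K^{3/2}\le e^\iota .$$
Thus $\ell_t=\iota-\log M_t$ lies in $[0,\iota]$, and $z_t\le\ell_t-\ell_{t+1}$.

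Put $a_t=8\iota t/(\eta n_t+16\iota^2)$ and $a_0=0$. Because $n_t$ is nondecreasing, $a_t-a_{t-1}\le8\iota/(\eta n_t+16\iota^2)$. Summation by parts gives
$$\sum_ta_tz_t\le\sum_t(a_t-a_{t-1})\ell_t\le\frac12\sum_t(q_t-y_t)\le\sum_t\big(\phi(q_t)-\phi(y_t)\big).$$

If $x$ is ready, then $a_t=1/(\eta_t\nu_t)$, so $\mathbb E_t[a_tz_t]=P_x\phi(V_{t,h+1})-\phi(y_t)$. If it is not ready, then $z_t=0$, and $P_x\phi(V_{t,h+1})-\phi(y_t)\le0$ because $y_t=B_{h+1}$. Taking expectations proves the claim. ∎

Define the bonus that remains after clipping by
$$\bar b_t(x)=\big(y_t(x)-\hat P_{t,x}V_{t,h+1}-D/n_t(x)\big)_+$$
for ready $x$, and by $\bar b_t(x)=0$ otherwise.

**Lemma C.5 (The learned bonus is small).** We have $\mathbb E\sum_{t,x}n_t(x)\bar b_t(x)^2\le200KB^2HS\iota$.

*Proof.* Fix $t$ and a ready $x$. Abbreviate $V=V_{t,h+1}$, $n=n_t(x)$ and $u=u_t(x,V)$. Let $Z=\eta_t(\phi(V(s'))-\phi(y_t))$ with $s'\sim P_x$. We claim that
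$$b_t(\mathbb E_te^Z-1)\le\bar b_t(\mathbb E_te^Z-1)\le\eta_t\big(8u^2-\bar b_t^2/8\big).\tag{1}$$

For the first inequality, either $\bar b_t=b_t$, or else $\bar b_t<b_t$ and $y_t=B_{h+1}$. In the latter case $Z\le0$.

The second inequality is trivial when $\bar b_t=0$. Otherwise $y_t=\hat P_{t,x}V+D/n+\bar b_t$, and so
$$P_xV-y_t\le\eta\mathrm{Var}_x(V)+u-\bar b_t-32\iota^2B^2/n .$$
Recall that $\phi'\in[1/2,1]$ and $P_x\phi(V)=\phi(P_xV)-2\eta\mathrm{Var}_x(V)$. By (F1),
$$\log\mathbb E_te^Z\le\eta_t\Big(u-\frac{\bar b_t}2+(\eta_t-\eta)\mathrm{Var}_x(V)-\frac{16\iota^2B^2}n\Big)\le\eta_t\Big(u-\frac{\bar b_t}2\Big).$$
The right side lies in $[-1,1]$. We have $e^y-1\le2y$ on $[0,1]$ and $e^y-1\le y/2$ on $[-1,0]$. Hence $\mathbb E_te^Z-1\le\eta_t(2u-\bar b_t/4)$. Now $2u\bar b_t\le8u^2+\bar b_t^2/8$ proves (1).

Since $\nu_tM_t=nb_t/\eta_t$ and $\max\{1,M_te^Z\}\le M_te^Z+1$, inequality (1) gives
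$$\mathbb E_t[M_{t+1}-M_t]\le n\big(8u^2-\bar b_t^2/8\big)+\nu_t .$$
Sum over $t$ and ready $x$. Using $M_{K+1}\ge M_1$ and $\sum_x\nu_t(x)\le H/8$, we obtain
$$\mathbb E\sum_{t,x}n\bar b_t^2\le64\,\mathbb E\sum_{t,x}nu^2+HK .$$
In each round, $\sum_xnu^2$ is at most $2B^2HS\iota$ on $\mathcal G$, and at most $HKB^2$ always. As $\mathbb P(\mathcal G^c)\le1/K$, its expectation is at most $3B^2HS\iota$. The lemma follows. ∎

## Appendix D. Omitted Proofs

### Proof of Theorem 4.1

The failure probabilities in Lemmas C.1 and C.2 sum to at most $9XKe^{-\iota}\le\delta/K$. Each summand in (b) lies in $[-H,3H]$, so passing to the ideal process changes the expectation by at most $4H$. We work in that process.

**Step 1: the radius.** On $\mathcal G$, apply Lemma C.3 three times with $b=d=0$.

First, for any $r\in[0,1]^{\mathcal X}$, let $Q$ be the action value of $\pi_t$ for $r$ under $\hat P_t$. The hypothesis holds with $(v_0,v_1)=(0,H)$, so $\langle\hat\mu_t-\mu_t,r\rangle\le2H\sigma_t+\varepsilon$. The two measures have the same mass. Maximizing over $r$ therefore gives
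$$\|\hat\mu_t-\mu_t\|_1\le4H\sigma_t+2\varepsilon .$$

Next take $r=0$, and define $Q$ by equality in the hypothesis. For $(v_0,v_1)=(2H,0)$ we have $U_1(s_1)=2H(1-\hat\sigma_t)$. For $(v_0,v_1)=(0,2H)$ we have $U_1(s_1)=2H\hat\sigma_t$. The lemma gives, respectively,
$$H\sigma_t\le2H\hat\sigma_t+\varepsilon,\qquad2H\hat\sigma_t\le3H\sigma_t+\varepsilon .$$
Together with $\|\hat\mu_t-\mu_t\|_1\le2H$, these bounds show that
$$\|\hat\mu_t-\mu_t\|_1\le\xi_t\le12H\sigma_t+10\varepsilon .\tag{2}$$
This proves (a).

For (b), we may assume $K\ge X\iota^3$, since otherwise $3HK\le\mathcal R$.

**Step 2: the learner.** Put $d_t(x)=\min\{B,17D/n_t(x)\}$, which equals $B$ when $x$ is not ready. For ready $x$,
$$0\le B(p_t-\rho_t)\le15D/n_t,\qquad q_t\le\hat P_{t,x}V_{t,h+1}+\bar b_t+2D/n_t .$$
Since also $Q_t\le B$, every $x$ satisfies
$$Q_t\le(1-p_t)\big(r_t+\hat P_{t,x}V_{t,h+1}+\bar b_t\big)+d_t .$$

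Write $T_t=\langle\mu^*,r_t\rangle+13H-V_{t,1}(s_1)$. Apply Lemma C.3 with $(v_0,v_1)=(13H,0)$. It produces a term $-12H\sigma_t$, which pays for $\xi_t$ by (2). Thus, on $\mathcal G$,
$$\langle r_t,\mu^*-\mu_t\rangle+\xi_t\le T_t+11\varepsilon+2\langle\mu_t,d_t\rangle+\frac{44}{H^2W}\sum_xn_t(x)\bar b_t(x)^2 .\tag{3}$$
Outside $\mathcal G$, (3) holds after adding $5H$ to its right side, because $T_t\ge-2H$. This adds at most $5H$ to the expected sum.

An open visit to $x$ has conditional probability $\mu_t(x)/2$ and increases $n_t(x)$ by one. Therefore
$$\mathbb E\sum_t\langle\mu_t,d_t\rangle\le2X\Big(B+\sum_{n=1}^K\frac{17D}n\Big)\le36XD\iota .\tag{4}$$

**Step 3: the comparator.** Telescoping along an episode of the comparator gives
$$\phi(13H)-\phi(V_{t,1}(s_1))=\sum_{x=(h,s,a)}\mu^*(x)\big(P_x\phi(V_{t,h+1})-\phi(V_{t,h}(s))\big).$$
By concavity, $\phi(V_{t,h}(s))\ge\sum_{a'}\pi_t(a'|h,s)\phi(Q_t(h,s,a'))$. The slope bounds on $\phi$ give
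$$\phi(q_t)-\phi(Q_t)\le-(1-4\eta B)r_t+B\rho_t .$$
Using also $v-2\eta B^2\le\phi(v)\le v$, we obtain
$$\begin{aligned}T_t\le3\eta B^2+\sum_x\mu^*(x)\Big\{&\big[P_x\phi(V_{t,h+1})-\phi(q_t(x))\big]+B\rho_t(x)\\&+\Big[\phi(Q_t(x))-\sum_{a'}\pi_t(a'|h,s)\phi(Q_t(h,s,a'))\Big]\Big\}.\end{aligned}$$

Fix $x$ and sum the three terms in braces over $t$.

- The first has nonpositive expected sum, by Lemma C.4.
- For the second, the $j$th open visit to $x$ is counted in $w_t(x)$ for at most $W$ rounds, during which $n_t(x)\ge j$. Hence $B\sum_t\rho_t(x)\le BHW\sum_{j\le K}1/j\le BHW\iota$.
- The third sums to at most $2BHW\iota$, by (F3).

Since $\mu^*$ is fixed and has total mass $H$,
$$\mathbb E\sum_tT_t\le3\eta B^2K+3BH^2W\iota .\tag{5}$$

**Step 4: summing up.** By (3), (4), (5) and Lemma C.5, the expectation in (b) is at most an absolute constant times
$$\eta H^2K+\frac{X\iota^3}\eta+XH^2\iota^3+H^3W\iota+\frac{KHS\iota}W .$$
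The first two terms are $O(\iota^{3/2}\sqrt{H^3SAK})$, and the third equals $\iota^3H^3SA$. Since $\sqrt{SK}\le HW\le\sqrt{SK}+H$, the last two are $O(\iota H^2\sqrt{SK}+\iota H^3)$. ∎

### Proof of Theorem 4.2

We prove a slightly more general inequality. Let $\Phi_t$ be admissible functions that may depend on the announcements and the seed, as in Assumption 4.1. Use $r_t=(1-g_t)/2$, where $g_t$ is a subgradient of $\Phi_t$ at $\hat\mu_t$.

Put $\bar\xi_t=\max\{\xi_t,\|\hat\mu_t-\mu_t\|_1\}$. By Theorem 4.1(a), $\mathbb E\sum_t(\bar\xi_t-\xi_t)\le2H$. Since $\mu_t$ and $\mu^*$ have equal mass,
$$\Phi_t(\hat\mu_t)-\Phi_t(\mu^*)\le\langle g_t,\hat\mu_t-\mu^*\rangle\le2\langle r_t,\mu^*-\mu_t\rangle+\bar\xi_t .$$
Theorem 4.1(b) now yields
$$\mathbb E\sum_t\big(\Phi_t(\hat\mu_t)+\bar\xi_t-\Phi_t(\mu^*)\big)\le2\mathcal R+4H\le3\mathcal R .\tag{6}$$
Take $\Phi_t=f_t$ and use $f_t(\mu_t)\le f_t(\hat\mu_t)+\bar\xi_t$. The losses are fixed in advance, so the best policy in hindsight is a fixed comparator. ∎

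### Proof of Theorem 4.3

(a) Let $\mu$ be an occupancy measure, and put $v=G_+(\mu)$. The mixture $(\zeta\mu+v\mu^{\pi^0})/(\zeta+v)$ is feasible and lies within $2Hv/\zeta$ of $\mu$. Hence $f(\mu)-f^*\ge-2Hv/\zeta$. For a constrained optimizer $\mu^*$, it follows that
$$\big(f(\mu)-f^*\big)_++\frac{2H}\zeta G_+(\mu)\le\frac{5H}\zeta\big(F_k(\mu)-F_k(\mu^*)\big).$$
Applying Theorem 4.2 to $F_k$ gives both bounds.

(b) Suppose the learner is in round $t$ during episode $k$. On the event of Theorem 4.1(a), $G(\mu_t)\le v$. By convexity,
$$G(\bar\mu_k)\le-\alpha_k\zeta+(1-\alpha_k)v=0 .$$

For the regret, convexity and the identity $\alpha_k=(1-\alpha_k)v/\zeta$ give
$$\begin{aligned}f_k(\bar\mu_k)-f_k(\mu^*)&\le(1-\alpha_k)\Big(f_k(\mu_t)-f_k(\mu^*)+\frac{2Hv}\zeta\Big)\\&\le(1-\alpha_k)\frac{5H}\zeta\big(F_k(\hat\mu_t)+\bar\xi_t-F_k(\mu^*)\big).\end{aligned}$$
The factor $1-\alpha_k$ is the conditional probability that episode $k$ completes round $t$. The expected sum over episodes is therefore an expected sum over completed rounds.

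Set $\Phi_t=F_k$ when episode $k$ completes round $t$. For the analysis, extend the run to $K$ rounds with $\Phi_t=0$, which adds only nonnegative terms. Assumption 4.1 holds, with the mixing coins as the seed. Inequality (6) gives the bound. ∎

### Proof of Theorem 4.4

**The instances.** Let $H_0=\lfloor H/3\rfloor$. Take an initial *waiting* state, a complete binary tree with $2^\ell\in(S/8,S/4]$ leaves, and two absorbing states, *good* and *bad*. During the first $H_0$ steps, one action moves from waiting to the root. All other actions in the waiting state stay there. Moves inside the tree are deterministic.

An *arm* consists of an entry time, a leaf, and an action at that leaf. There are $m=H_02^\ell A\in[X/48,X]$ arms. Each leads to good or bad in time for the last $H_0$ steps. Losses and costs are zero outside those steps.

In instance $0$, every arm leads to bad with probability $1/2$. In instance $j$, this probability is lowered to $1/2-\Delta$ for arm $j$ only, where $\Delta\le\frac18\sqrt{m/K}$.

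Given an algorithm, choose an arm $j$ used at most $K/m$ times in expectation in instance $0$. By the chain rule, the KL divergence from the law of the history in instance $0$ to its law in instance $j$ is at most $4\Delta^2K/m\le1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

**(a)** Take $\Delta=\frac18\sqrt{m/K}$. Let the loss be $1$ in the waiting and bad states, and $0$ in the good state. In instance $j$, arm $j$ is used at most $K/m+K/4\le3K/4$ times in expectation. The expected regret is therefore at least $H_0\Delta K/4$.

**(b)** Take $\Delta=\min\{\zeta/H_0,\frac18\sqrt{m/K}\}$. Let the loss be $1$ in the waiting state and $0$ elsewhere. Let the cost be $1$ in bad, $0$ in good, and $1/2-2\zeta/H_0\ge0$ in waiting. Set the threshold to $H_0/2-\zeta$. Waiting forever is then a policy $\pi^0$ with margin $\zeta$.

In instance $0$, a policy is feasible exactly when it enters the tree with probability at most $1/2$. All deployed policies have this property with probability at least $3/4$ in instance $0$, and hence with probability at least $1/2$ in instance $j$.

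In instance $j$, it is feasible to use arm $j$ with probability
$$\frac{\zeta}{2\zeta-H_0\Delta}\ge\frac12+\frac{H_0\Delta}{4\zeta}$$
and to wait otherwise. On the event above, the regret is thus at least $KH_0^2\Delta/(4\zeta)$. Substituting $\Delta$ gives the claim. ∎
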